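\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{Proof:}{\hfill $\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}

\title{The $m^{-4/5}$ Barrier for $\ell^1$-Regularized Least Square Regression and How Overfitting Breaks It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a positive-definite kernel whose reproducing kernel Banach space with the $\ell^1$ norm satisfies the linear representer theorem. The learning rate that Song and Zhang obtained for $\ell^1$-regularization stops improving once the regression function lies in the range of the integral operator. We prove that the algorithm itself saturates. For every such kernel, and every regression function in that range whose values have a density, the expected error from $m$ samples is at least $m^{-4/5}$ for all regularization parameters above $m^{-1}$, up to logarithmic factors. We then show how to pass this barrier. Adding a tall narrow spike to the kernel preserves the linear representer theorem and makes the algorithm overfit the samples with the largest noise. For the Brownian bridge kernel this improves the rate to $m^{-8/9}$, up to logarithmic factors, which is the minimax rate for functions with four derivatives.

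\vspace*{0.2cm}

\noindent{\bf Keywords}: reproducing kernel Banach spaces, $\ell^1$-regularization, learning rate, saturation, benign overfitting, the representer theorem
\end{abstract}

\section{Introduction}

Song and Zhang \cite{SZ} estimated the learning rate of $\ell^1$-regularized least square regression by means of a reproducing kernel Banach space that obeys the linear representer theorem. This note determines how far their estimate can be improved for smooth regression functions when the kernel is fixed. It also constructs kernels, varying with the sample size, that go past this limit.

Let $\bz=\{(x_j,y_j)\}_{j=1}^m$ be drawn independently from a probability measure $\rho$ on $X\times\bR$ with marginal $\rho_X$ and regression function $f_\rho$. Given a symmetric kernel $K$, write $K_x:=K(x,\cdot)$, $K[\bx]:=(K(x_i,x_j))_{i,j}$ and $K_\bx(x):=(K(x,x_j))_j$. The scheme in question is
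\begin{equation}\label{scheme}
\min_{\vc\in\bR^m}\frac1m\|K[\bx]\vc-\vy\|_2^2+\lambda\|\vc\|_1 .
\end{equation}
Its minimizer gives the predictor $f_{\bz,\lambda}:=\sum_jc_jK_{x_j}$. The excess error of this predictor is $\|f_{\bz,\lambda}-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. By \cite{SZH} and \cite[Theorem 2.4]{SZ}, the linear representer theorem amounts to the condition
\begin{equation}\label{H}
\|K[\bx]^{-1}K_\bx(x)\|_1\le1\quad\mbox{for all finite sets $\bx$ of distinct points and all }x\in X.
\end{equation}
The basic examples are the exponential kernel $e^{-|x-x'|}$ and the Brownian bridge kernel $\min\{x,x'\}-xx'$. See \cite{WSZ} for recent developments.

Smoothness is measured by the requirement $f_\rho\in\ran(L_K^s)$, where $L_Kh:=\int_Xh(x)K_x\,d\rho_X(x)$. The exponent in \cite[Theorem 3.5]{SZ} is the same for all $s\ge1$. It equals $1/6$ for a Lipschitz kernel on an interval. Sharper upper bounds for (\ref{scheme}) appear in \cite{SFZ,GS}. For the Brownian bridge kernel, (\ref{scheme}) is a locally adaptive regression spline with zero boundary values, and such splines have the rate $m^{-4/5}$ at the sampling points \cite{MvdG}. On the other hand, if the eigenvalues of $L_K$ satisfy $\lambda_j\asymp j^{-\beta}$, then the minimax rate under Gaussian noise is $m^{-2s\beta/(2s\beta+1)}$ \cite{BM}. This rate keeps improving with $s$.

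The regularization network is known to saturate at $s=1$ \cite{LZL}. In contrast, Lecu\'e and Shang \cite{LS} recently showed that the lasso with independent Gaussian features does not saturate. The features $K_{x_j}$ are nearly collinear, so their analysis does not apply to (\ref{scheme}). Other lower bounds for convex estimators \cite{Bellec,Chatterjee} concern the error at the sampling points.

Our first result, Theorem \ref{lower}, is that (\ref{scheme}) saturates. Suppose that $K$ is positive-definite and satisfies (\ref{H}), that $f_\rho\in\ran(L_K)$, and that the random variable $f_\rho(x)$ has a density. Then, up to logarithmic factors, the expected error is at least $m^{-4/5}$ for every $\lambda\ge m^{-1}$. The bound holds for each individual $f_\rho$, however smooth, and needs no information on the eigenvalues or eigenfunctions. For kernels of regular spectral decay we obtain the exponent $2\beta/(2\beta+1)$. The proof uses (\ref{H}) to show that the regularization network is an averaging operator. Such operators approximate slowly, as in Korovkin's theorem \cite{Korovkin}.

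Our second result, Theorem \ref{upper}, is that the barrier can be passed without giving up (\ref{H}). We add to $K$ a spike of height $\delta$ on the diagonal and tune $\delta$ together with $\lambda$. Up to logarithmic factors, the scheme then attains the minimax rate for $s=3/2$. For the Brownian bridge kernel it attains the minimax rate $m^{-8/9}$ for $s=2$. Spiked kernels were used by Haas, Holzm\"uller, von Luxburg and Steinwart \cite{HHLS} to make interpolation imitate the regularization network. That is the case $\lambda=0$, and it saturates at $s=1$, as does the case $\delta=0$. The gain comes from using both parameters. The $\ell^1$ penalty selects the samples with the largest noise, and on these the spike acts like the squared $\ell^2$ penalty on coefficients studied in \cite{SW}.

Section 2 constructs the spiked kernels. The lower bound is proved in Section 3 and the improved rates in Section 4.

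\section{Admissible Kernels with a Spike}

Throughout, $X$ is a separable metric space and $\rho_X$ has no atoms, so that the sampling points are almost surely distinct. Adapting a term of \cite{SZH}, we call $K$ {\it admissible} if it is bounded, continuous and symmetric, has positive-definite kernel matrices, and satisfies (\ref{H}). Put $\kappa:=\sup_xK(x,x)$. Let $\cH$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$. On $\cH$ we have the operators
$$
T:=\int_XK_x\otimes K_x\,d\rho_X(x),\qquad T_\bx:=\frac1m\sum_{j=1}^mK_{x_j}\otimes K_{x_j}.
$$
Thus $Tg=L_Kg$ and $\langle Tg,g\rangle_K=\|g\|_\rho^2$. For $t>0$ we use the matrices
$$
G:=K[\bx],\qquad A:=G^{-1},\qquad R=R_t:=G(G+tI)^{-1}=(I+tA)^{-1}.
$$
Recall that $\|g\|_K^2=\sup_\bx g(\bx)^TAg(\bx)$, the supremum being finite exactly when $g\in\cH$. Since $I-R=tAR$ and $0\le R\le I$,
\begin{equation}\label{smooth}
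\|(I-R)g(\bx)\|_2^2\le g(\bx)^T(I-R)g(\bx)\le t\|g\|_K^2 .
\end{equation}

A symmetric matrix $B$ is {\it diagonally dominant} if $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$. In that case every term on the right of the identity
\begin{equation}\label{form}
v^TBv=\sum_i\Bigl(B_{ii}-\sum_{j\ne i}|B_{ij}|\Bigr)v_i^2+\frac12\sum_{i\ne j}|B_{ij}|\bigl(v_i+\sgn(B_{ij})v_j\bigr)^2
\end{equation}
is nonnegative. The next two lemmas are signed versions of familiar facts about Dirichlet forms.

\begin{lem}\label{dominant}
A symmetric kernel with positive-definite kernel matrices satisfies (\ref{H}) if and only if $A$ is diagonally dominant for every $\bx$. In this case $\sum_j|R_{ij}|\le1$ for all $i$. In particular, $\|Rv\|_1\le\|v\|_1$ for all $v$, and $I-R$ is diagonally dominant.
\end{lem}
\begin{proof}
Let $\bx'$ be $\bx$ with $x_i$ removed. The equation $GA=I$ gives $(A_{ji})_{j\ne i}=-A_{ii}K[\bx']^{-1}K_{\bx'}(x_i)$. This proves the equivalence, as (\ref{H}) is trivial for $x\in\bx$. If $|v_i|=\|v\|_\infty$, then diagonal dominance gives $|((I+tA)v)_i|\ge|v_i|$. Hence $R$ is a contraction in the maximum norm, which is the stated bound on its rows. The remaining claims follow because $R$ is symmetric.
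\end{proof}

\begin{lem}\label{markov}
Let $K$ be admissible.

{\rm(a)} If $h\in\cH$ and $\Phi$ is odd and $2$-Lipschitz on $[-\|h\|_\infty,\|h\|_\infty]$, then $\|\Phi\circ h\|_K\le2\|h\|_K$.

{\rm(b)} For $\gamma>0$ and $x\in X$, the function $r_x:=(T+\gamma)^{-1}K_x$ satisfies $\|r_x\|_\infty\le\kappa/\gamma$ and $\int_X|r_x|\,d\rho_X\le1$.
\end{lem}
\begin{proof}
Part (a) follows from (\ref{form}) with $B=A$, and the first bound in (b) from the reproducing property. For the second, put $g_m:=(T_\bx+\gamma)^{-1}K_x$. Then $g_m(\bx)=mR_{m\gamma}AK_\bx(x)$, so $\frac1m\sum_j|g_m(x_j)|\le1$ by (\ref{H}) and Lemma \ref{dominant}. As $m\to\infty$, almost surely $T_\bx\to T$ in norm and hence $g_m\to r_x$ uniformly. The law of large numbers finishes the proof.
\end{proof}

For $\delta>0$, let $K^\delta$ be the kernel obtained from $K$ by adding $\delta$ on the diagonal $x=x'$. On $(0,1)$ we also use the continuous spike
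$$
E_\omega(x,x'):=\frac{2\sinh(\omega\min\{x,x'\})\sinh(\omega(1-\max\{x,x'\}))}{\sinh\omega},\qquad\omega>0.
$$
It satisfies $0\le E_\omega(x,x')\le e^{-\omega|x-x'|}$, and $E_\omega(x,x)\to1$ as $\omega\to\infty$.

\begin{prop}\label{spike}
If $K$ is admissible, then $K^\delta$ satisfies (\ref{H}). If $K$ is the Brownian bridge kernel, then $K+\delta E_\omega$ is admissible and Lipschitz, and its sections span a dense subspace of $C_0(0,1)$.
\end{prop}
\begin{proof}
The first claim follows from Lemma \ref{dominant} and $(G+\delta I)^{-1}=(I-R_\delta)/\delta$.

For the second, note that $E_\omega/(2\omega)$ is the Dirichlet Green function of $\omega^2-d^2/dx^2$. With respect to Lebesgue measure, $K+\delta E_\omega$ therefore has the eigenfunctions $\sin\pi jx$ and the eigenvalues $1/z+2\omega\delta/(\omega^2+z)$, where $z=\pi^2j^2$. Their reciprocals are
$$
az+a(\omega^2-\nu^2)\Bigl(1-\frac{\nu^2}{\nu^2+z}\Bigr),\qquad a:=\frac1{1+2\omega\delta},\quad\nu:=\sqrt a\,\omega<\omega .
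$$
The numbers $\nu^2/(\nu^2+z)$ are the eigenvalues of $P:=\nu E_\nu/2$. This kernel is nonnegative, and $P1(x):=\int P(x,x')dx'\le1$. So the Hilbert space of $K+\delta E_\omega$ is $H^1_0(0,1)$ with the squared norm
$$
a\int g'^2+a(\omega^2-\nu^2)\Bigl(\int(1-P1)g^2+\frac12\iint P(x,x')(g(x)-g(x'))^2dx\,dx'\Bigr).
$$
Truncating $g$ at $\pm1$ does not increase this norm. The minimal norm interpolant of data in $[-1,1]$ is unique, and is therefore bounded by $1$. This is (\ref{H}). The other properties follow from the formula for $E_\omega$ and the description of the Hilbert space.
\end{proof}

\section{A Lower Bound for Fixed Kernels}

We first describe the noise. From now on $y_j=f_\rho(x_j)+\xi_j$, where the $\xi_j$ are independent of the inputs and are copies of a symmetric sub-Gaussian variable $\xi$. We assume that $Q(v):=\bP(|\xi|>v)$ is continuously differentiable on $[0,\infty)$, that $Q(0)=1$, and that for some $C_0,q\ge1$
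\begin{equation}\label{noise}
|Q'|\le C_0Q\log^q(e/Q)\quad\mbox{wherever }Q>0.
\end{equation}
In particular, $\xi$ has a bounded density. Gaussian noise qualifies. So does the noise on $[-1,1]$ with $Q(v)=e^{-v/(1-v)}$, for which the outputs are bounded as required in \cite{SZ}.

We write $u\lesssim v$ for $u\le Cv$, and $u\preceq v$ for $u\le(\log m)^Cv$. Constants may depend on $K$ and $\rho$ but not on $m$, $\lambda$ or the sample, and $m$ is always sufficiently large.

In this section $K$ is admissible and $f_\rho=L_Kh\ne0$ with $h\in L^2_{\rho_X}$. We may take $h$ in the closure of $\cH$, since $L_K$ vanishes on its orthogonal complement. We assume one of the following two conditions.
\begin{itemize}
\item[(A)] For some $F\in\cH$, for instance $F=f_\rho$, the law of $F(x)$ under $\rho_X$ has a Lebesgue density. In this case we put $\beta:=2$.
\item[(B)] Let $\cN_x(\gamma):=\langle K_x,(T+\gamma)^{-1}K_x\rangle_K$. For some $\beta>1$ and almost every $x$, the function $\gamma^{1/\beta}\cN_x(\gamma)$ is bounded away from $0$ and $\infty$ on $0<\gamma\le1$.
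\end{itemize}
Set
$$
\gamma:=m^{-\frac\beta{2\beta+1}},\quad t:=m\gamma,\quad N:=m\gamma^2=\gamma^{-1/\beta},\quad\gamma_0:=\frac{\log^2m}m,\quad b:=(I-R)f_\rho(\bx).
$$
We shall use a standard consequence of the operator Bernstein inequality \cite[Lemma 17]{FS}: with probability tending to one,
\begin{equation}\label{operator}
\tfrac12(T+\gamma_0)\le T_\bx+\gamma_0\le\tfrac32(T+\gamma_0).
\end{equation}

The first lemma collects what we need from the sampling points. Denote the $i$th column of $R$ by $R^{(i)}$.

\begin{lem}\label{design}
With probability at least $1/2$, the sampling points have both of the following properties.

{\rm(a)} We have $\|b\|_2^2\lesssim N$. There are a number $w\asymp\gamma$ and a set $J$ of $|J|\gtrsim m$ indices such that $|b_i|\ge w$ and $\|R^{(i)}\|_2\ge w$ for $i\in J$.

{\rm(b)} For any $\vc\in\bR^m$, split $e:=\sum_jc_jK_{x_j}-f_\rho$ into $e_1:=T(T+\gamma_0)^{-1}e$ and $e_2:=e-e_1$. Then
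$$
\|e_1(\bx)\|_2^2\le2m\|e\|_\rho^2,\qquad\|e_2(\bx)\|_1\preceq1+\|\vc\|_1 .
$$
\end{lem}
\begin{proof}
Each event used below has probability tending to one, except for one event of probability at least $3/4$.

We begin with $b$. The function $\Delta:=f_\rho-\frac1m\sum_jh(x_j)K_{x_j}$ satisfies $\E\|\Delta\|_K^2\le\kappa\|h\|_\rho^2/m$, and $b=\gamma Rh(\bx)+(I-R)\Delta(\bx)$. By (\ref{smooth}), for every $g\in\cH$,
$$
\frac{\|b/\gamma-h(\bx)\|_2}{\sqrt m}\le\frac{\|h(\bx)-g(\bx)\|_2}{\sqrt m}+\sqrt\gamma\,\|g\|_K+\frac{\|\Delta\|_K}{\sqrt\gamma}.
$$
The right side tends in probability to $\|h-g\|_\rho$, which can be made arbitrarily small. So the left side tends to zero in probability. Fix $\theta>0$ with $\rho_X(|h|\ge2\theta)>5\theta$. Then $\|b\|_2^2\lesssim N$, and at least $4\theta m$ indices satisfy $|b_i|\ge\theta\gamma$. To prove (a), it remains to show that $\|R^{(i)}\|_2\gtrsim\gamma$ for all but $3\theta m$ indices.

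Suppose (A) holds and put $F_i:=|F(x_i)|$. By (\ref{smooth}) and (\ref{form}) with $B=I-R$, the nonnegative numbers
$$
\Gamma_i:=\Bigl(1-\sum_j|R_{ij}|\Bigr)F_i^2+\frac12\sum_j|R_{ij}|(F_i-F_j)^2
$$
have sum at most $m\gamma\|F\|_K^2$. Also $F\ne0$ almost everywhere. Hence all but $2\theta m$ indices satisfy $\Gamma_i\le C_1\gamma$ and $F_i\ge1/C_1$, for a suitable constant $C_1$. For such an index, $\sum_j|R_{ij}|\ge3/4$, and the terms with $|F_j-F_i|>r:=\sqrt{8C_1\gamma}$ contribute at most $1/4$ to this sum. The Cauchy--Schwarz inequality gives
$$
\|R^{(i)}\|_2^2\ge\frac1{4n_i},\qquad n_i:=\#\{j:|F_j-F_i|\le r\}.
$$
Let $\varphi^*$ be the Hardy--Littlewood maximal function of the density of $|F(x)|$. It is finite almost everywhere, and $\E[n_i\mid x_i]\le1+2mr\varphi^*(F_i)$. So $\bP(n_i>C_2mr)\le\theta/4$ for some constant $C_2$. With probability at least $3/4$, at most $\theta m$ indices have $n_i>C_2mr$. The remaining indices satisfy $\|R^{(i)}\|_2^2\gtrsim1/(m\sqrt\gamma)=\gamma^2$.

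Suppose (B) holds. Its bounds are uniform on a set of measure greater than $1-\theta$, and this set contains all but $\theta m$ sampling points. For $M>1$ we have
$$
MR_{Mt}-R_t=(M-1)G^2(G+tI)^{-1}(G+MtI)^{-1}\le(M-1)R^2 .
$$
Moreover, $m(R_{m\gamma'})_{ii}=\langle K_{x_i},(T_\bx+\gamma')^{-1}K_{x_i}\rangle_K$, which by (\ref{operator}) is within a factor $2$ of $\cN_{x_i}(\gamma')$ for $\gamma'\ge\gamma_0$. Comparing diagonal entries at the points of our set gives
$$
(M-1)\|R^{(i)}\|_2^2\ge(C_3^{-1}M^{1-1/\beta}-C_3)\gamma^2
$$
with $C_3$ independent of $M$. A large constant $M$ completes the proof of (a).

For (b), we obtain from (\ref{operator}) that
$$
\|e_1(\bx)\|_2^2\le2m\langle(T+\gamma_0)e_1,e_1\rangle_K\le2m\langle Te,e\rangle_K .
$$
Next, with $r_x=(T+\gamma_0)^{-1}K_x$,
$$
e_2=\sum_jc_j\gamma_0r_{x_j}-\gamma_0(T+\gamma_0)^{-1}f_\rho .
$$
Given $x_j$, the variables $\gamma_0|r_{x_j}(x_i)|$, $i\ne j$, are independent. By Lemma \ref{markov}(b) they lie in $[0,\kappa]$ and have mean at most $\gamma_0$. Chernoff's inequality and a union bound give $\|\gamma_0r_{x_j}(\bx)\|_1\le\kappa+2\log^2m$ for all $j$. The last term of $e_2$ has $L^2_{\rho_X}$ norm at most $\gamma_0\|h\|_\rho$. By Markov's inequality, its values at $\bx$ have $\ell^1$ norm at most $\log^3m$.
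\end{proof}

Fix such sampling points and any $\lambda>0$, and let $\E_\xi$ denote expectation over the noise. Let $\vc$ be the unique minimizer of (\ref{scheme}), and let $k$ be the number of its nonzero entries. Put $\ve:=G\vc-f_\rho(\bx)$ and $\tau:=m\lambda/2$. The optimality conditions say that $\eta:=G(\vxi-\ve)$ satisfies
\begin{equation}\label{kkt}
\|\eta\|_\infty\le\tau,\qquad\eta^T\vc=\tau\|\vc\|_1 .
\end{equation}
By (\ref{H}), $\|Af_\rho(\bx)\|_1\le\|h\|_\rho$. Since $(\vxi-\ve)^T\ve=\eta^T(\vc-Af_\rho(\bx))$, it follows that
\begin{equation}\label{basic}
\|\ve\|_2^2+\tau\|\vc\|_1\le\vxi^T\ve+\tau\|h\|_\rho .
\end{equation}

The next lemma relates sparsity to correlation with the noise. Its first part adapts the degrees of freedom formula for the lasso.

\begin{lem}\label{sparse}
{\rm(a)} The number $D:=\E_\xi\,\vxi^T\ve$ is nonnegative, and $\E_\xi k\preceq1+D$.

{\rm(b)} Let $B\in\bR^{m\times m}$ and $v\in\bR^m$ be fixed. There is a random variable $Y\ge0$ such that $|\vxi^T(B\vc-v)|\le Y\|B\vc-v\|_2$ and $\E_\xi Y^2\preceq1+D$.
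\end{lem}
\begin{proof}
The map $\vy\mapsto u:=G\vc$ is Lipschitz. For almost every $\vy$, its Jacobian is the orthogonal projection onto the span of the columns of $G$ with $c_j\ne0$ \cite{TT}. Thus $0\le\partial_iu_i\le1$ and $\sum_i\partial_iu_i=k$. For a Lipschitz function $\varphi$, integration by parts gives
$$
\E\,\xi\varphi(\xi)=\int_\bR\varphi'\chi,\qquad\chi(v):=\tfrac12\E\bigl[|\xi|\,1_{|\xi|>|v|}\bigr]\ge\tfrac12Q(|v|)\,\E|\xi| .
$$
In particular $D\ge0$. By (\ref{noise}), the density of $\xi$ is $\preceq\chi(v)$ on the set where $Q(|v|)\ge1/m$, and $\xi$ falls outside this set with probability $1/m$. Hence $\E_\xi\partial_iu_i\preceq\E_\xi\xi_iu_i+1/m$. Summing over $i$ proves (a).

For a set $S$ of indices, let $\Pi_S$ be the orthogonal projection onto the span of $v$ and the columns of $B$ indexed by $S$. A net argument gives $\bP(\|\Pi_S\vxi\|_2^2>z)\le5^{|S|+1}e^{-z/C}$. There are at most $m^j$ sets of size $j$. So $Z:=\max_S\|\Pi_S\vxi\|_2^2/(|S|+1)$ satisfies $\bP(Z>z)\le10me^{-z/C}$. Take $Y:=\sqrt{(k+1)Z}$. Then
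$$
\E_\xi Y^2\le(1+\E_\xi k)\log^2m+(m+1)\E_\xi(Z-\log^2m)_+\preceq1+D .
$$
\end{proof}

The main step needs two published results.
\begin{itemize}
\item[--] Restricted invertibility, due to Bourgain and Tzafriri, in the form of \cite{SS}: a matrix $B$ with $p$ columns of unit length has $\lfloor p/(4\|B\|^2)\rfloor$ columns that form a matrix with smallest singular value at least $1/2$.
\item[--] The small ball estimate of \cite{RV}: if $\vxi$ has independent coordinates with densities bounded by $p_0$, and $\Pi$ is an orthogonal projection of rank $n$, then $\bP(\|\Pi(\vxi-v)\|_2\le\epsilon\sqrt n)\le(Cp_0\epsilon)^n$ for all $v$ and $\epsilon>0$. Here $C$ is absolute.
\end{itemize}

\begin{lem}\label{key}
For every $\lambda>0$ we have $\sqrt N\preceq\E_\xi\|\ve\|_2+\sqrt{1+D}$.
\end{lem}
\begin{proof}
Put $a:=tR\vc=b+(I-R)\ve$. Lemma \ref{dominant} gives $\|a\|_1\le t\|\vc\|_1$. Together with (\ref{kkt}) this yields
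\begin{equation}\label{gap}
\begin{split}
\frac1t\sum_i|a_i|\,|\eta_i-\tau\sgn a_i|&=\frac{\tau\|a\|_1-\eta^Ta}t\le\eta^T(I-R)\vc\\
&=(\vxi-\ve)^Ta\le(Y+\|\ve\|_2)\|a\|_2 ,
\end{split}
\end{equation}
where $Y$ comes from Lemma \ref{sparse}(b) with $B=tR$ and $v=0$. We show that the left side is large whenever $\ve$ is small.

Let $n:=\lfloor|J|w^2/16\rfloor\asymp N$. Any matrix formed from distinct columns $R^{(i)}/\|R^{(i)}\|_2$, $i\in J$, has norm at most $1/w$. Applying restricted invertibility repeatedly, we cover at least half of $J$ by disjoint blocks of size $2n$ such that
$$
\|Gv\|_2\ge t\|Rv\|_2\ge\frac{tw}2\|v\|_2\quad\mbox{for every $v$ supported on one block.}
$$
Let $z:=\tau\sgn b$, which does not depend on the noise. For a subset $U$ of a block with $|U|=n$, let $\Pi_U$ project onto the span of the corresponding columns of $G$. Since $\eta-z=G(\vxi-Az-\ve)$,
$$
\Bigl(\sum_{i\in U}|\eta_i-z_i|^2\Bigr)^{1/2}\ge\frac{tw}2\bigl(\|\Pi_U(\vxi-Az)\|_2-\|\ve\|_2\bigr).
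$$
There are at most $m4^n$ sets $U$, and $n$ grows like a power of $m$. By the small ball estimate, there are a constant $\epsilon\in(0,1)$ and an event $\Omega$ of probability at least $1/2$ on which $\|\Pi_U(\vxi-Az)\|_2\ge\epsilon\sqrt n$ for all $U$.

Suppose that $\Omega$ occurs and $\|\ve\|_2\le\epsilon\sqrt n/2$. Then every $U$ contains an index with $|\eta_i-z_i|\ge\epsilon tw/4$. Such indices make up at least half of each block, so $J$ contains at least $|J|/4$ of them. As $\|a-b\|_2\le\|\ve\|_2$, at most $n/w^2\le|J|/16$ indices have $|a_i-b_i|>w/2$. Thus at least $|J|/8$ indices satisfy
$$
|a_i|\ge w/2,\qquad\tau\sgn a_i=z_i,\qquad|\eta_i-z_i|\ge\epsilon tw/4 .
$$
The left side of (\ref{gap}) is then at least $\epsilon|J|w^2/64\gtrsim N$, while $\|a\|_2\le\|b\|_2+\|\ve\|_2\lesssim\sqrt N$. We conclude that $Y+\|\ve\|_2\gtrsim\sqrt N$.

This conclusion is trivial when $\|\ve\|_2>\epsilon\sqrt n/2$, so it holds throughout $\Omega$. Taking expectations completes the proof.
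\end{proof}

The three lemmas lead to the lower bound.

\begin{thm}\label{lower}
Let $K$ be admissible, let $0\ne f_\rho\in\ran(L_K^s)$ for some $s\ge1$, and let the noise be as above. Assume (A) or (B). Then there is a constant $C$ such that, for all large $m$ and all $\lambda\ge m^{-1}\log^Cm$,
$$
\E\|f_{\bz,\lambda}-f_\rho\|_\rho^2\ge m^{-\frac{2\beta}{2\beta+1}}\log^{-C}m .
$$
Under (A) the exponent is $4/5$. For the error $\E\,\frac1m\sum_j(f_{\bz,\lambda}(x_j)-f_\rho(x_j))^2$ at the sampling points, the same bound holds for every $\lambda>0$.
\end{thm}
\begin{proof}
Since $N/m=m^{-2\beta/(2\beta+1)}$, it suffices to argue for fixed sampling points as in Lemma \ref{design}. Lemma \ref{sparse}(b) gives $D\preceq(1+D)^{1/2}(\E_\xi\|\ve\|_2^2)^{1/2}$, so $D\preceq1+\E_\xi\|\ve\|_2^2$. Lemma \ref{key} then gives $N\preceq1+\E_\xi\|\ve\|_2^2$. This proves the last assertion.

Now put $V:=m\,\E_\xi\|f_{\bz,\lambda}-f_\rho\|_\rho^2$. We must show that $N\preceq V$, and may assume $V\le N$ and $\tau\ge1$. Split $\ve=e_1(\bx)+e_2(\bx)$ as in Lemma \ref{design}(b). The vector $e_1(\bx)$ is an affine function of $\vc$, so Lemma \ref{sparse}(b) applies to it. We obtain
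$$
D\preceq\sqrt{(1+D)V}+\E_\xi\bigl[\|\vxi\|_\infty(1+\|\vc\|_1)\bigr].
$$
By (\ref{basic}), $\|\vc\|_1\le\|\vxi\|_2^2+\|h\|_\rho$. Hence the event $\|\vxi\|_\infty>\log m$ contributes $o(1)$ to the last expectation. Also by (\ref{basic}), $\E_\xi\|\vc\|_1\lesssim1+D/\tau$. Therefore
$$
D\preceq\sqrt{(1+D)V}+1+D/\tau .
$$
Once $\tau$ exceeds a suitable power of $\log m$, the last term can be absorbed, and $D\preceq1+V$.

If $\tau\le\sqrt N$, then (\ref{basic}) gives $\E_\xi\|\ve\|_2^2\lesssim D+\sqrt N$. If $\tau>\sqrt N$, then Lemma \ref{design}(b) and $V\le N$ give
$$
\E_\xi\|\ve\|_2\preceq\sqrt V+1+D/\tau\preceq1+\sqrt V .
$$
In both cases Lemma \ref{key} yields $\sqrt N\preceq\sqrt V+N^{1/4}$. As $N$ is a positive power of $m$, we get $N\preceq V$.
\end{proof}

A bound with confidence $1-\epsilon$ that grows like $\log(1/\epsilon)$, such as the one in \cite{SZ}, integrates to a bound in expectation. Theorem \ref{lower} therefore limits every estimate of that form.

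The exponent is attained whenever $\sup_x\cN_x(\gamma')\lesssim(\gamma')^{-1/\beta}$ for $0<\gamma'\le1$. This includes the Brownian bridge kernel with uniform inputs, where $\beta=2$. The argument is the one used for trend filtering in \cite{WSST}. By (\ref{operator}), $\|R^{(i)}\|_2^2\le R_{ii}\lesssim\gamma^2$, so $\|R\vxi\|_\infty\le\gamma\log m$ with probability tending to one. Insert
$$
\vxi^T\ve=(R\vxi)^T\ve+t(R\vxi)^T(\vc-Af_\rho(\bx))
$$
into (\ref{basic}) with $\tau=2N\log m$. This gives $\|\ve\|_2^2\preceq N$ and $\|\vc\|_1\preceq1$. Then (\ref{operator}) gives $\|f_{\bz,\lambda}-f_\rho\|_\rho^2\preceq N/m$.

\section{Error Analysis with a Spiked Kernel}

We now apply (\ref{scheme}) with $K^\delta$ in place of $K$ and denote the predictor by $f^\delta_{\bz,\lambda}$. The noise is as in Section 3, and $G$, $T$, $\cH$ still refer to $K$. We assume that $f_\rho\in\ran(L_K^s)$ and treat two cases together.
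\begin{itemize}
\item[(I)] $K$ is any admissible kernel with $\lambda_j\lesssim j^{-\beta}$ for some $\beta>1$, and $s=3/2$.
\item[(II)] $K$ is the Brownian bridge kernel, $\rho_X$ is uniform on $(0,1)$, and $\beta=s=2$.
\end{itemize}
In both cases $f_\rho=Th$ with $h\in\cH$. The parameters for this section are
\begin{equation}\label{parameters}
\mu:=m^{-\frac\beta{2s\beta+1}},\qquad\Lambda:=\log^{q+1}m,\qquad\varepsilon:=\Lambda^4\mu^{2s-2},\qquad\gamma:=\mu\sqrt\varepsilon=\Lambda^2\mu^s .
\end{equation}
Choose $\sigma$ with $Q(\sigma)=\varepsilon$, and set
\begin{equation}\label{choice}
\delta:=m\gamma,\qquad\lambda:=2\gamma\sigma .
\end{equation}
Since $\varepsilon\to0$, the threshold $\sigma$ stays away from zero. Let $S(u):=\sgn(u)(|u|-\sigma)_+$ be the soft thresholding function. For $w\in\cH$ put
$$
\Psi(w):=\frac1m\sum_jS(\xi_j+w(x_j))K_{x_j},\qquad W:=\frac1m\sum_j\xi_jK_{x_j}.
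$$

We first rewrite the optimality conditions as equations in $\cH$.

\begin{lem}\label{system}
Suppose that $d,w\in\cH$ satisfy
\begin{equation}\label{equations}
\gamma(f_\rho-d)=\Psi(w),\qquad\gamma w=T_\bx d+W+\gamma(2d-f_\rho).
\end{equation}
Then the minimizer is given by $c_j=S(\xi_j+w(x_j))/\delta$, and $f^\delta_{\bz,\lambda}=f_\rho-d$ almost everywhere.
\end{lem}
\begin{proof}
With this $\vc$, the first equation reads $\sum_jc_jK_{x_j}=f_\rho-d$. The residual is thus $r:=\vy-(G+\delta I)\vc=\vxi+d(\bx)-\delta\vc$. By the second equation,
$$
\delta\vc+\frac{(G+\delta I)r}\delta=\vxi+d(\bx)+\frac{G(\vxi+d(\bx))}\delta-G\vc=\vxi+w(\bx).
$$
For every $u$, the number $u-S(u)$ is a subgradient of $\sigma|\cdot|$ at $S(u)$. Hence $(G+\delta I)r$ is a subgradient of $\delta\sigma\|\cdot\|_1$ at $\vc$. As $\delta\sigma=m\lambda/2$, this is the optimality condition. The spike changes the predictor only at the sampling points.
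\end{proof}

We shall solve (\ref{equations}) by the contraction principle, using the norms
$$
\|g\|_\pm:=\|(T+\mu)^{\pm1/2}g\|_K .
$$
They satisfy
\begin{equation}\label{norms}
\|g\|_\rho\le\|g\|_+,\qquad\|g\|_\infty\le\sqrt{\kappa/\mu}\,\|g\|_+,\qquad\|L_Kg\|_-\le\|g\|_\rho .
\end{equation}
The next lemma provides an approximate solution.

\begin{lem}\label{approximate}
Uniformly for $|u|\le1/\Lambda$, we have $Q(\sigma+u)=(1+o(1))\varepsilon$. There is a deterministic $w_0\in\cH$ such that
$$
\E\Psi(w_0)=\gamma f_\rho,\qquad\|w_0\|_\infty\lesssim\Lambda^{-2},\qquad\|\gamma w_0\|_-\lesssim\mu^s .
$$
\end{lem}
\begin{proof}
The function $\ell:=\log(e/Q)$ satisfies $\ell(\sigma)\le2\log m$. By (\ref{noise}), its slope is $O(\log^qm)$ as long as $\ell\le3\log m$. So it varies by $O(1/\log m)$ within distance $1/\Lambda$ of $\sigma$. This proves the first claim.

The function $\psi(u):=\E S(\xi+u)$ is odd. For $|u|\le1/\Lambda$,
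$$
\psi'(u)=\tfrac12\bigl(Q(\sigma-u)+Q(\sigma+u)\bigr)=(1+o(1))\varepsilon,\qquad|\psi''(u)|\lesssim\varepsilon\log^qm .
$$
Put $\theta:=\gamma/\varepsilon=\mu^{2-s}\Lambda^{-2}\le\Lambda^{-2}$. Then $\Phi(u):=\psi^{-1}(\gamma u)/\theta$ is a well-defined odd $C^2$ function on $|u|\le\|h\|_\infty$. It satisfies $\Phi'=1+o(1)$ and $\Phi''=O(\theta\log^qm)=o(1)$.

Let $w_0:=\theta\,\Phi\circ h$. It lies in $\cH$ by Lemma \ref{markov}(a), and $\|w_0\|_\infty\lesssim\Lambda^{-2}$. Since $\psi\circ w_0=\gamma h$, we have $\E\Psi(w_0)=\gamma Th=\gamma f_\rho$.

Finally, $\gamma w_0=\mu^2\,\Phi\circ h$. In case (I), Lemma \ref{markov}(a) gives $\|\Phi\circ h\|_-\lesssim\mu^{-1/2}$. In case (II), $L_K$ inverts $-d^2/dx^2$ on $H^2\cap H_0^1$, and $h$ belongs to this space. So $\Phi\circ h=L_Kg$ with $g=-\Phi''(h)h'^2-\Phi'(h)h''$, and $\|\Phi\circ h\|_-\le\|g\|_\rho\lesssim1$. In both cases $\|\gamma w_0\|_-\lesssim\mu^s$.
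\end{proof}

We turn to the sampling error. For an operator $B$ on $\cH$, let $\|B\|_*$ be its norm from $\|\cdot\|_+$ to $\|\cdot\|_-$. This is the operator norm of $(T+\mu)^{-1/2}B(T+\mu)^{-1/2}$. Put
$$
M_\pm:=\frac1{m\varepsilon}\sum_j1_{|\xi_j|>\sigma\pm1/\Lambda}\,K_{x_j}\otimes K_{x_j}.
$$

\begin{lem}\label{sampling}
With probability at least $1-m^{-20}$,
$$
\|M_\pm-T\|_*+\|T_\bx-T\|_*=o(1),\qquad\|W\|_-+\varepsilon^{-1/2}\|\Psi(w_0)-\gamma f_\rho\|_-\preceq\mu^s .
$$
\end{lem}
\begin{proof}
We use Bernstein's inequality in Hilbert spaces \cite[Lemma 2]{SmZ}. If $\|Z\|\le B$ and $\E\|Z\|^2\le V$, then with probability at least $1-2e^{-\ell}$ the mean of $m$ independent copies of $Z$ is within $2B\ell/m+\sqrt{2V\ell/m}$ of $\E Z$. We take $\ell=\log^2m$.

Let $\zeta:=(T+\mu)^{-1/2}K_x$. Then $\|\zeta\|_K^2\le\kappa/\mu$ and $\E\|\zeta\|_K^2=\sum_j\lambda_j/(\lambda_j+\mu)\lesssim\mu^{-1/\beta}=m\mu^{2s}$. Note also that $1/m\le\mu^{2s}$ and $\varepsilon\mu\ge\mu^{2s-1}$.

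First take $Z=\varepsilon^{-1}1_{|\xi|>\sigma\pm1/\Lambda}\,\zeta\otimes\zeta$ with the Hilbert--Schmidt norm. By Lemma \ref{approximate}, $\E Z=(1+o(1))T(T+\mu)^{-1}$. Here $B\lesssim1/(\varepsilon\mu)$ and $V\lesssim m\mu^{2s}/(\varepsilon\mu)$, so the deviation is $\preceq\sqrt\mu$. This proves the claim for $M_\pm$. The choice $Z=\zeta\otimes\zeta$ proves it for $T_\bx$.

Next take $Z=\varepsilon^{-1/2}S(\xi+w_0(x))\zeta$. We may multiply $Z$ by $1_{|\xi|\le\log m}$: the probability that this alters the sample mean, and the change in $\E Z$, are smaller than any power of $1/m$. Since
$$
|S(\xi+w_0(x))|\le|\xi|\,1_{|\xi|>\sigma-1/\Lambda},
$$
we then have $B\preceq(\varepsilon\mu)^{-1/2}$ and $V\preceq m\mu^{2s}$. The deviation is $\preceq\mu^s$. The choice $Z=\xi\zeta$ handles $W$ in the same way.
\end{proof}

These three lemmas yield the improved learning rate.

\begin{thm}\label{upper}
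In cases (I) and (II), the choice (\ref{choice}) gives
$$
\E\|f^\delta_{\bz,\lambda}-f_\rho\|_\rho^2\le m^{-\frac{2s\beta}{2s\beta+1}}\log^Cm
$$
for some constant $C$ and all large $m$. In case (II) the exponent is $8/9$, and the bound also holds for the admissible Lipschitz kernel $K+\delta E_\omega$, provided that $\omega$ is large enough in terms of $m$ and $\rho$.
\end{thm}
\begin{proof}
Work on the event of Lemma \ref{sampling}. Substitute $w=w_0+v/\sqrt\varepsilon$ into (\ref{equations}) and divide the first equation by $\sqrt\varepsilon$. The system becomes $\mathcal L(d,v)=U+\mathcal F(d,v)$, where
\begin{align*}
\mathcal L(d,v)&:=(\mu d+Tv,\ \mu v-Td),\\
U&:=\bigl(\varepsilon^{-1/2}(\gamma f_\rho-\Psi(w_0)),\ W-\gamma f_\rho-\gamma w_0\bigr),\\
\mathcal F(d,v)&:=\bigl(Tv-\varepsilon^{-1/2}(\Psi(w)-\Psi(w_0)),\ (T_\bx-T+2\gamma)d\bigr).
\end{align*}
Extend $\|\cdot\|_\pm$ to pairs as Hilbert norms. The operator $\mathcal L$ commutes with $T$, and
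$$
\mathcal L^*\mathcal L=\mathcal L\mathcal L^*=T^2+\mu^2\ge(T+\mu)^2/2 .
$$
Hence $\mathcal L^{-1}$ has norm at most $\sqrt2$ from $\|\cdot\|_-$ to $\|\cdot\|_+$. By (\ref{norms}) and Lemmas \ref{approximate} and \ref{sampling}, $\|U\|_-\le r/4$ with $r:=\mu^s\log^{C}m$ for some $C$.

Consider the ball $\|(d,v)\|_+\le r$. On it, (\ref{norms}) gives $\|v\|_\infty/\sqrt\varepsilon\preceq\sqrt\mu$, and so $\|w\|_\infty\le1/\Lambda$. Take two points of the ball, with corresponding $v,w$ and $\tilde v,\tilde w$. Writing $\vartheta_j$ for the slope of $S$ between $\xi_j+w(x_j)$ and $\xi_j+\tilde w(x_j)$, we have
$$
\varepsilon^{-1/2}(\Psi(w)-\Psi(\tilde w))=M(v-\tilde v),\qquad M:=\frac1{m\varepsilon}\sum_j\vartheta_jK_{x_j}\otimes K_{x_j}.
$$
The slopes can be taken to satisfy $1_{|\xi_j|>\sigma+1/\Lambda}\le\vartheta_j\le1_{|\xi_j|>\sigma-1/\Lambda}$. Thus $M_+\le M\le M_-$, and $\|M-T\|_*=o(1)$. Also $\|T_\bx-T+2\gamma\|_*\le o(1)+2\sqrt\varepsilon=o(1)$.

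So $\mathcal F$ is $\frac14$-Lipschitz on the ball from $\|\cdot\|_+$ to $\|\cdot\|_-$, and $\mathcal F(0,0)=0$. Consequently $\mathcal L^{-1}(U+\mathcal F(\cdot))$ is a contraction of the ball into itself. Its fixed point solves (\ref{equations}), and Lemma \ref{system} gives
$$
\|f^\delta_{\bz,\lambda}-f_\rho\|_\rho=\|d\|_\rho\le r .
$$

For every sample, comparison with $\vc=0$ gives $\|\vc\|_1\le\|\vy\|_2^2/(m\lambda)$. As $\lambda\ge1/m$, it follows that $\E\|f^\delta_{\bz,\lambda}-f_\rho\|_\rho^4\lesssim m^4$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(m^{-8})$ to the expected error. This proves the first assertion.

For the second, fix $m$ and let $\omega\to\infty$. For almost every sample, the kernel matrix of $K+\delta E_\omega$ tends to $G+\delta I$. The minimizers converge as well, since they are bounded and the limit problem has a unique solution. Moreover $\|E_\omega(x_j,\cdot)\|_\rho\to0$, so the predictors tend to $f^\delta_{\bz,\lambda}$ in $L^2_{\rho_X}$. The expected errors converge by dominated convergence and the above bound on $\|\vc\|_1$.
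\end{proof}

The first bound in Theorem \ref{upper} is uniform over balls of $\ran(L_K^s)$. For Gaussian noise and $\lambda_j\asymp j^{-\beta}$, it is therefore minimax optimal up to the logarithmic factor \cite{BM}.

As an illustration, take $f_\rho(x)=\sin\pi x$ with uniform inputs on $(0,1)$, and ignore logarithmic factors. By Theorem \ref{lower}, no fixed admissible kernel with $f_\rho\in\ran(L_K)$ learns it faster than $m^{-4/5}$ for any $\lambda\ge m^{-1}$. The spiked Brownian bridge kernel learns it at the rate $m^{-8/9}$, with $\delta=m^{5/9}$ and $\lambda=m^{-4/9}$. The solution remains sparse. By Lemma \ref{system}, it has about $m^{5/9}$ nonzero coefficients, located at the samples with the largest noise.

We close with the limits of these results. Theorem \ref{lower} concerns parameters $\lambda$ chosen before the outputs are seen, and for $\lambda<m^{-1}\log^Cm$ it bounds only the error at the sampling points. The choice (\ref{choice}) uses a quantile of the noise distribution. We do not know whether other sequences of admissible kernels can exceed the exponent $8/9$ on smooth functions of one variable.

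\end{document}
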